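# APPROACHING BEST-OF-N IN LIPSCHITZ DIFFUSION SAMPLERS WITH A NUMBER OF VALUE GRADIENTS INDEPENDENT OF N

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Best-of-N reaches the top $1/N$ of a diffusion model's outputs at density ratio $N$, and pays with $N$ trajectories. Linear noise ranking (LNR) removes the neural cost of extra candidates, but its one-step analysis does not say how many gradients a trajectory needs. We prove that this number need not grow with $N$ or with the dimension. We assume a $T$-step Gaussian sampler whose transition means are $\ell$-Lipschitz in units of the noise, and access to the gradient of the soft value, including partway through a step, at a fixed relative accuracy. For every set of base probability $1/N$ and small $\delta$, LNR with adaptive directions and pool sizes uses $O(\delta^{-1}T\log(\ell T/\delta))$ gradients on average. Its KL divergence from the base is at most $(1+8\delta)\ell^2\log N+O(\ell^2T/\delta)$, and its root-mean-square distance to the set is $O(\sigma_1\sqrt{\log N+T/\delta})$, where $\sigma_1$ is the last noise scale. For Lipschitz rewards, we deduce a worst-case density-ratio bound and a guarantee along the whole reward–KL frontier. If the steps are sufficiently fine perturbations of the identity, with Lipschitz constants summing to $S$, then $O(S^{3/2}/\delta^2)$ gradients suffice in total. Conversely, algorithms that see only values need $\Omega(\log N)$ queries in high dimension, $\Omega(S)$ gradients of this accuracy can be necessary, and no LNR rule can lower the factor $\ell^2$ below $(1+\ell^2)/2$.

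## 1 INTRODUCTION

Inference-time alignment trades reward against distance from a pretrained model. Best-of-N makes this trade nearly optimally, but generates $N$ trajectories (Beirami et al., 2025). Stepwise selection compounds its choices (Li et al., 2025). Even so, $n$ scored candidates give a density ratio of at most $e^n$, so a target of probability $1/N$ takes about $\log N$ evaluations or more. Linear noise ranking (Anonymous, 2027) orders the candidate noises by an inner product, which separates the pool size from the neural cost. Its analysis concerns one step, with a fixed pool and vanishing noise, and leaves the trajectory open. A large pool carries the winner beyond the range of that expansion. One might therefore expect a rarer target to require more frequent updates of the direction. We ask whether it does.

We show that it does not, provided the sampler is Lipschitz and the gradient of its soft value is available at intermediate noise levels. A number of gradients fixed by the sampler and the accuracy suffices for every target, however rare or irregular, in every dimension. The KL cost is optimal up to a factor close to $\ell^2$ and an additive term independent of the target. Here $\ell$ is the Lipschitz constant of one step, which tends to one as the schedule is refined if the denoiser is Lipschitz. The target is reached up to a distance proportional to the final noise scale. The main idea is to query the gradient at Poisson times along an auxiliary trajectory. This removes any need for the gradient to stay stable between queries.

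Three lower bounds locate the result. Values cannot replace gradients, the gradient count is optimal up to a logarithm at constant accuracy and $\ell=2$, and the excess $\ell^2-1$ is optimal up to a factor of two. All of our results concern query complexity. They do not address the cost of learning the soft value, and they do not assert that the posterior-mean proxy is accurate enough.

## 2 Related work

**Mean-shift guidance.** In continuous time, adding the soft-value gradient to the drift samples the reward-tilted law exactly. For a Gaussian base this is Föllmer's drift (Lehec, 2013). Accurate sampling from scores is costly in general. Chen et al. (2026) use $\widetilde O(d)$ evaluations, Wang & Zhang (2026) reach $\widetilde O(\sqrt d)$ for smoothed bounded data with sufficiently accurate scores, and Xun & Price (2026) show that nearly $\sqrt d$ noise levels can be necessary with approximate scores. Conforti et al. (2025) bound the discretization error by the step size times a relative Fisher information. These upper bounds control the forward divergence, with the target as first argument. Once such a bound is much larger than one, it allows almost every sample to miss the target. We bound the alignment objective itself, with a multiplicative error. Moitra et al. (2026) study the separate question of which rewards are computationally tractable.

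**Noise selection.** SVDD (Li et al., 2025) scores each candidate by an estimate of its soft value. Zhu et al. (2026) combine value-based selection with a Metropolis correction and obtain total-variation guarantees under uniform value and regularity bounds. Proposition 4.4 applies to all methods that use only values. Inner-product selection appears in DDCM (Ohayon et al., 2025) and in LNR (Anonymous, 2027), whose law for the selected noise we use. Fiedler et al. (2026) identify a drift-control limit for online sign selection in vector balancing. We know of no earlier guarantee for general targets whose evaluation count is independent of both dimension and rarity.

**Borrowed tools.** Randomized evaluation times come from Shen & Lee (2019) and Kandasamy & Nagaraj (2024). Eldan & Lee (2018) use semi-log-convexity to show that a push along the Föllmer drift raises a log-density. Following an auxiliary trajectory is the control with a guide of Krasovskii & Subbotin (1988). Spreading a displacement over later steps is coupling by change of measure (Arnaudon et al., 2006). Proposition 4.5 hides an informative noise level, as Xun & Price (2026) do.

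## 3 Method

### 3.1 Preliminary: Diffusion Models

The base sampler starts from a fixed $x_T\in\mathbb R^d$ and draws
$$x_{t-1}=\mu_t(x_t)+\sigma_t\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,I_d),\qquad t=T,\dots,1,$$
with $\sigma_t>0$. Let $P$ be the law of $x_0$. A Gaussian initial state is produced by extra steps (Appendix A), and any final deterministic decoding is part of the reward. The maps $\mu_t$ need not come from exact scores.

We measure each state in units of the noise that produced it. With $\sigma_{T+1}=\sigma_T$, put $z_t=x_t/\sigma_{t+1}$ and $m_t(z)=\mu_t(\sigma_{t+1}z)/\sigma_t$. Then
$$z_{t-1}=m_t(z_t)+\epsilon_t,\qquad x_0=\sigma_1z_0. \tag{1}$$
All norms are Euclidean. We use one of two assumptions.

- **(A)** For every $t<T$, the map $m_t$ is $\ell$-Lipschitz, where $\ell\ge1$.
- **(B)** For every $t<T$, the map $m_t-\mathrm{id}$ is $(S/T)$-Lipschitz, where $S\ge2$.

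Assumption (B) implies (A) with $\ell=1+S/T$. It holds for a geometric schedule with a $\Lambda$-Lipschitz denoiser, with $S$ of order $1+\Lambda$ times the logarithmic range of noise levels (Appendix A).

### 3.2 Preliminary: Soft Values

A target is a Borel function $f:\mathbb R^d\to[0,1]$ with
$$D=-\log\mathbb E_Pf<\infty .$$
The indicator of a set of probability $1/N$ has $D=\log N$. A reward $r$ that is bounded above gives $f=e^{(r-\sup r)/\tau}$. Let $Q^\star\propto fP$. Every law $Q$ satisfies
$$\mathrm{KL}(Q\|P)+\mathbb E_Q[-\log f]=D+\mathrm{KL}(Q\|Q^\star)\ge D, \tag{2}$$
so $D$ is the optimal value of the alignment objective.

Define $h_0(z)=f(\sigma_1z)$ and, for $v\in(0,1]$ and a standard Gaussian $G$,
$$F_t(y,v)=\log\mathbb E\,h_{t-1}(y+\sqrt v\,G),\qquad h_t(z)=e^{F_t(m_t(z),1)},\qquad g_t=\nabla_yF_t. \tag{3}$$
Up to an affine change, $\log h_t$ is the soft value of SVDD. The function $F_t(\cdot,v)$ is the same value when a fraction $v$ of the variance of step $t$ remains. It is finite, smooth and nonpositive.

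A **$\delta$-accurate oracle** is a Borel function $\hat g_t(y,v)$ such that, for all $t,y,v$,
$$\|\hat g_t-g_t\|^2\le\delta\|\hat g_t\|^2+\delta D/T. \tag{4}$$
In particular, a fixed small angular error is allowed, however large $D$ and $d$ are.

No later step can correct the last noise, so we score the output at a resolution $\lambda$:
$$\Psi_\lambda(x)=\inf_{y}\Big\{-\log f(y)+\frac{\|x-y\|^2}{2\lambda^2}\Big\}. \tag{5}$$
For $f=\mathbf 1_A$ this equals $\operatorname{dist}(x,A)^2/(2\lambda^2)$. Proposition 4.6 shows that some such allowance is necessary.

### 3.3 Piloted Linear Noise Ranking

We run an auxiliary *pilot* trajectory $\tilde z_t$ beside the sample. At random times within a step, the pilot receives a *kick* along the value gradient. The sample ranks its candidates in the direction of the pilot, and uses a larger pool when it has fallen further behind.

**Algorithm 1** Piloted LNR.

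**Require:** damping $\omega\in(0,1]$, active sets $I_t\subset[0,1)$, kick size $\kappa(s)>0$. Set $\tilde z_T=z_T$. For $t=T,\dots,1$:

1. Set $u_t=\omega\,(m_t(\tilde z_t)-m_t(z_t))$ and $K_t=\lfloor e^{\|u_t\|^2/2}\rfloor$.
2. Set $w_t=u_t/\|u_t\|$, or a fixed unit vector if $u_t=0$.
3. Draw $K_t$ standard Gaussian noises. Let $\xi_t$ be the one with the largest inner product with $w_t$.
4. Set $z_{t-1}=m_t(z_t)+\xi_t$.
5. Set $G_t=(I_d-w_tw_t^\top)\xi_t+Z_tw_t$, with a fresh $Z_t\sim\mathcal N(0,1)$. Let $(B_s)_{s\in[0,1]}$ be a Brownian bridge from $0$ to $G_t$.
6. Set $J=0$. For each point $s$, in increasing order, of an independent Poisson process of rate $1/\kappa(s)$ on $I_t$, update
$$J\leftarrow J+\kappa(s)\,\hat g_t\big(m_t(\tilde z_t)+B_s+J,\ 1-s\big).$$
7. Set $\tilde z_{t-1}=m_t(\tilde z_t)+G_t+J$.

**Return** $x_0=\sigma_1z_0$.

Each step evaluates $m_t$ twice, and the oracle is called only in line 6. The winner in line 3 can be drawn directly in $O(d)$ operations, since its coordinate along $w_t$ has the law of $\Phi^{-1}(U^{1/K_t})$ for uniform $U$. Here $\Phi$ is the standard normal distribution function. The **mean-shift version** instead draws a fresh Gaussian $G_t$ and emits $\xi_t=u_t+G_t$.

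## 4 Analysis of Piloted LNR and Mean-Shift Guidance

Let $Q$ be the law of the output, and define the *cost*
$$C=\tfrac12\sum_{t=1}^T\|u_t\|^2\ \ge\ \sum_{t=1}^T\log K_t .$$
Write $M_K$ for the maximum of $K$ independent standard normals and $c_K$ for its mean. We use the standard bounds $0\le c_K\le\sqrt{2\log K}$ and $\operatorname{Var}M_K\le1$. Throughout, $0<\delta\le1/10$.

### 4.1 The price of a rare target

**Theorem 4.1 (Gradient count independent of the target).** *Assume (A). With the parameters (11), for every dimension, every target $f$ and every $\delta$-accurate oracle, Algorithm 1 makes on average at most*
$$\frac{2T}{\delta}\log\frac{2\ell^2T}{\delta}$$
*oracle calls and satisfies*
$$\frac{\mathbb E\,C}{\ell^2}+\mathbb E\,\Psi_{\sqrt2\sigma_1}(x_0)\ \le\ (1+8\delta)\,D+\frac{10T}{\delta}. \tag{6}$$
*For the mean-shift version, the last term can be omitted.*

Appendix B.1 contains the proof. Since $\mathrm{KL}(Q\|P)\le\mathbb EC$ by Proposition 4.2, the bound compares directly with the optimum (2). The additive term for LNR is of lower order once $D\gg T/\delta^2$.

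The mechanism is as follows. Noise lowers the expected value $F_t$ of the pilot at rate $\|g_t\|^2/2$. A kick raises it by nearly $\kappa\|g_t\|^2$ or more, because a Gaussian average always has log-curvature bounded below. Kicks arrive at rate $1/\kappa$, so the net gain is nearly $\|g_t\|^2/2$, which pays for following the pilot. With a Poisson clock, the loss and the gain involve the gradient at the same point. Both are quadratic in that gradient, so its size has no effect on the required rate.

### 4.2 Realizing a shift by selection

**Proposition 4.2 (Emitted noise).** *Given everything generated before step $t$, the vector $G_t$ is standard Gaussian, and $R_t=u_t+G_t-\xi_t$ has second moment at most $18$. Moreover, for every Borel set $E$ and every $b$,*
$$\Pr(x_0\in E,\ C\le b)\le e^bP(E),\qquad \mathrm{KL}(Q\|P)\le\mathbb E\,C. \tag{7}$$
*For the mean-shift version, $R_t=0$ and the KL bound holds.*

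*Proof.* The choice in line 3 depends only on coordinates along $w_t$. Hence $\xi_t$ is $M_Kw_t$ plus an independent standard Gaussian on $w_t^\perp$, where $K=K_t$ (Anonymous, 2027, Proposition 4.2). This gives the law of $G_t$. With $\rho=\|u_t\|$, it also gives $R_t=(\rho+Z_t-M_K)w_t$.

It suffices to show $0\le\rho-c_K\le4$. The left inequality follows from $\log K\le\rho^2/2$, and the right one is trivial for $\rho\le4$. For $\rho>4$, we have $K\ge e^{\rho^2/2}/2$ and $1-\Phi(\rho-1)\ge e^{-\rho^2/2}/\sqrt{2\pi}$. Thus
$$\Pr(M_K>\rho-1)\ge1-e^{-1/(2\sqrt{2\pi})}>1/9 ,$$
and Chebyshev's inequality forces $c_K>\rho-4$.

For (7), condition on all the $Z_t$, the centered bridges and the Poisson times. Each $u_t$ is then a function of the earlier emitted noises. Relative to the Gaussian, $\xi_t$ has conditional density $K_t\Phi(\langle w_t,\xi_t\rangle)^{K_t-1}\le K_t$. The whole noise sequence therefore has density at most $e^C$. Both claims follow on averaging over the conditioning. For mean shift, use the chain rule for KL. □

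### 4.3 Fewer gradients than steps

Under (B), the count can also be made independent of the number of steps.

**Theorem 4.3 (Gradient count independent of the step count).** *Assume (B) and $T\ge12S^{3/2}/\delta$, and put $\lambda=6\sigma_1\sqrt{T/S}$. With the parameters (12), for every dimension, every target $f$ and every $\delta$-accurate oracle, Algorithm 1 makes on average at most $96S^{3/2}/\delta^2$ oracle calls and satisfies*
$$\mathbb E\,C+\mathbb E\,\Psi_\lambda(x_0)\ \le\ (1+16\delta)\,D+\frac{13T}{\delta}. \tag{8}$$
*For the mean-shift version, the last term can be omitted.*

The proof is given in Appendix B.2. On a geometric schedule, $\lambda$ is at most six times the final noise level, whatever $T$ is.

### 4.4 Lower bounds

The examples use the *random-walk sampler*
$$\mu_t=\mathrm{id},\qquad x_T=0,\qquad \sigma_{t+1}=\ell\sigma_t\ \ (t<T),\qquad \textstyle\sum_{t\le T}\sigma_t^2=1. \tag{9}$$
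It has $P=\mathcal N(0,I_d)$ and satisfies (A). It satisfies (B) with $S=T(\ell-1)$ when this is at least 2. The proofs are in Appendix B.3.

**Proposition 4.4 (Values cannot replace gradients).** *In (9), let $r(x)=\langle\theta,x\rangle$ for an unknown unit vector $\theta$, and let $f=\mathbf 1\{r\ge b\}$. Suppose an algorithm learns about $\theta$ only by evaluating $r$ and the $F_t$. Suppose that, for every $\theta$, it makes at most $n$ evaluations on average and its output law has $\mathrm{KL}(Q\|P)\le d$. Then $\mathbb E\,r(x_0)\le5\sqrt{n+1}$ for some $\theta$.*

A target of probability $1/N$ has $b\sim\sqrt{2\log N}$. Reaching even half of this reward thus takes $\Omega(\log N)$ exact values.

**Proposition 4.5 (Gradients are needed across the schedule).** *In (9), let $1<\ell\le2$ and $S=T(\ell-1)\ge10^5$. Let $\lambda\le6\sigma_1\sqrt{T/S}$, and let $d$ be sufficiently large in terms of $T$ and $\delta$. Suppose an algorithm accesses $f$ only through a $\delta$-accurate oracle and makes on average at most $10^{-5}S$ calls on every instance. Then $\mathbb E\,\Psi_\lambda(x_0)\ge2D$ for some target with $D\ge2d$ and some such oracle.*

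For $\ell=2$ and constant $\delta$, the count in Theorem 4.1 is therefore optimal up to a factor $O(\log T)$.

**Proposition 4.6 (The factor and the resolution).** *In (9), let $A$ be the centered ball of radius $\sqrt d-\Delta$. Fix $b\ge0$ and $0\le R\le\Delta$. Suppose that, for arbitrarily large $d$, some LNR sampler with adapted directions and pool sizes has $\mathbb E\sum_t\log K_t\le b$ and $\mathbb E\operatorname{dist}(x_0,A)^2\le R^2$. Then*
$$(\Delta-R)^2\ \le\ \Big(1-\sum_{t\le T}\sigma_t^4\Big)\,b\ \le\ \frac{2b}{1+\ell^2}. \tag{10}$$

As $d\to\infty$, $P(A)\to1-\Phi(\sqrt2\Delta)$, so $D\sim\Delta^2$ for large $\Delta$. If $R$ is small compared with $\Delta$, the cost is therefore at least about $\frac{1+\ell^2}{2}D$, however the directions are computed. For $T=1$, (10) forces $R=\Delta\sim\sigma_1\sqrt D$, which is the order of the distance allowed by Theorem 4.1.

## 5 Applying Piloted LNR to Reward Models

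Let $r$ be any $L$-Lipschitz reward.

### 5.1 Best-of-N with a worst-case certificate

Let $\theta_N$ be the largest number with $P(r\ge\theta_N)\ge1/N$. The best of $\lfloor\delta N\rfloor$ base samples exceeds $\theta_N$ with probability at most $\delta$.

**Corollary 5.1.** *Assume (A) and a $\delta$-accurate oracle for $f=\mathbf 1\{r\ge\theta_N\}$. Put $b=(1+10\delta)\log N+11T/\delta$. Repeat the LNR sampler of Theorem 4.1 until*
$$C\le\ell^2b\qquad\text{and}\qquad r(x_0)\ge\theta_N-2L\sigma_1\sqrt b .$$
*The expected number of runs is at most $2/\delta$. The accepted output has density at most $(2/\delta)e^{\ell^2b}$ relative to $P$.*

*Proof.* The right side of (6) is at most $b/(1+\delta)$. By Markov's inequality, with probability at least $\delta/2$,
$$\frac{C}{\ell^2}+\frac{\operatorname{dist}(x_0,\{r\ge\theta_N\})^2}{4\sigma_1^2}\le b .$$
Such a run is accepted. Dividing (7) by the acceptance probability gives the density bound. □

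As $N\to\infty$, the certificate is $N^{(1+10\delta)\ell^2+o(1)}$, while the expected numbers of denoiser, reward and gradient evaluations stay bounded.

### 5.2 The reward–KL frontier

**Corollary 5.2.** *Assume (A) and a $\delta$-accurate oracle for the targets $\mathbf 1\{r\ge\theta\}$, measurable in $\theta$. Let $Q'$ be any law with $\mathrm{KL}(Q'\|P)<\infty$, and put*
$$b=(1+10\delta)\big(\mathrm{KL}(Q'\|P)+\log(1/\delta)\big)+10T/\delta .$$
*Draw $\theta$ from the law of $r$ under $Q'$ and run the sampler of Theorem 4.1. The output law satisfies*
$$\mathrm{KL}(Q\|P)\le\ell^2b,\qquad \mathbb E_Q\,r\ge\mathbb E_{Q'}\,r-2L\sigma_1\sqrt b .$$
*For the mean-shift version, the term $10T/\delta$ can be omitted.*

*Proof.* Put $D_\theta=-\log P(r\ge\theta)$. For $X\sim P$ we have $\Pr(D_{r(X)}\ge s)\le e^{-s}$, so $\mathbb Ee^{(1-\delta)D_{r(X)}}\le1/\delta$. The variational formula for KL gives
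$$(1-\delta)\,\mathbb ED_\theta\le\mathrm{KL}(Q'\|P)+\log(1/\delta).$$
The average over $\theta$ of the right side of (6) is therefore at most $b$. Convexity of KL gives the first claim. The second follows from $r(x_0)\ge\theta-L\operatorname{dist}(x_0,\{r\ge\theta\})$ and Cauchy–Schwarz. □

### 5.3 Exponential tilts

For $f=e^{(r-\sup r)/\tau}$, definition (5) gives $\Psi_\lambda\ge-\log f-\lambda^2L^2/(2\tau^2)$. Under the assumptions of Theorem 4.3, identity (2) then shows that the mean-shift version satisfies
$$\mathrm{KL}(Q\|Q^\star)\le16\,\delta D+\frac{\lambda^2L^2}{2\tau^2}.$$
This is a relative guarantee. It does not imply closeness in total variation when $D$ is large.

## 6 Conclusion

For a Lipschitz sampler with an accurate soft-value gradient at intermediate noise levels, the neural cost of alignment need not depend on how far the output is steered. Linear ranking keeps a finite density-ratio certificate and approaches the reward–KL frontier, up to the stated factor, additive term and resolution. Any method based on values alone needs a number of evaluations proportional to the KL budget in the worst case. Our sampler adapts both its direction and its pool size. It remains open whether the original rule, with a fixed pool and one gradient at each transition mean, has a similar guarantee, and whether $S^{3/2}$ in Theorem 4.3 can be lowered to $S$.

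# Appendix

## A Hyperparameters and Implementation Details

**Parameters.** Theorem 4.1 uses
$$\omega=1,\quad \kappa(s)=\delta s(1-s),\quad \eta=\frac{\delta}{2\ell^2T},\quad I_t=[\eta,1-\eta]\ \ (t\ge2),\quad I_1=\emptyset. \tag{11}$$
Theorem 4.3 uses $n=\lfloor T/S\rfloor$, $k=\lfloor\delta T/(12S^{3/2})\rfloor$, and
$$\omega=\frac1{k+1},\quad \kappa=\frac{\delta k}4,\quad I_t=[0,1)\ \ (t>2n),\quad I_t=\emptyset\ \ (t\le2n). \tag{12}$$
Neither choice depends on $f$, $D$ or $d$.

**Geometric schedules.** Rescale the forward process so that it adds noise of variance $s_t$ to the clean sample. Let $s_{t-1}=(1-h)s_t$, with $h\le1/2$ and $s_T\ge1$. Ancestral sampling has
$$\mu_t(x)=(1-h)x+h\,\hat x_{0|t}(x),\qquad \sigma_t^2=hs_{t-1}.$$
If each denoiser $\hat x_{0|t}$ is $\Lambda$-Lipschitz, then $m_t-\mathrm{id}$ has Lipschitz constant at most $1-\sqrt{1-h}+h\Lambda/\sqrt{1-h}\le(1+2\Lambda)h$.

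**Gaussian initial states.** The usual initial state has variance $1+s_T$ in these units. Generate it from zero by $\lceil(1+s_T)/\sigma_T^2\rceil$ identity steps of equal variance, which are steered like the others. Their number lies in $[1/h,5/h]$, and the change of units where they end adds at most $h$ to the constant above. The extended sampler satisfies (B) with per-step constant $2(1+\Lambda)h$, so
$$S\le2(1+\Lambda)\big(\log(s_T/s_0)+5\big).$$
The resolution in Theorem 4.3 is then at most $6\sqrt{s_0}$.

## B PROOFS

### B.1 PROOF OF THEOREM 4.1

#### B.1.1 SETTING AND NOTATION

We use Talagrand's (1996) inequality: every law $\nu$ on a Euclidean space has a coupling of $X\sim\nu$ with a standard Gaussian $G$ such that
$$\mathbb E\|X-G\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I)). \tag{13}$$

Assume (A), with either choice of parameters from Appendix A. Let $n_0\ge1$ be the number of final steps without kicks. In step $t$, let $J_s$ be the sum of the kicks up to time $s$, and put
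$$Y_s=m_t(\tilde z_t)+B_s+J_s .$$
By Proposition 4.2, $B$ is a standard Brownian motion independent of the earlier steps. In the filtration generated by those steps, by $B$ and by the Poisson clock, $Y$ is a Brownian motion with jumps $\kappa\hat g_t$ at rate $1/\kappa$ on $I_t$. Define
$$\mathcal E=\sum_t\int_{I_t}\mathbb E\|\hat g_t(Y_s,1-s)\|^2\,ds,\qquad \mathcal D=-\mathbb E\log h_{n_0}(\tilde z_{n_0}).$$

Lemma B.2 bounds $\mathcal E$ and $\mathcal D$ in terms of $D$. Lemmas B.3 and B.4 bound the cost and the final loss in terms of $\mathcal E$ and $\mathcal D$.

#### B.1.2 PREPARATORY LEMMAS

**Lemma B.1 (Regularity of the value).** *For all $t,y,u$ and $v\in(0,1]$,*
$$F_t(y+u,v)\ge F_t(y,v)+\langle g_t(y,v),u\rangle-\frac{\|u\|^2}{2v}. \tag{14}$$
*For $t\ge2$, also*
$$\|g_t(y,v)\|^2\le2\ell^2|F_t(y,v)|. \tag{15}$$

*Proof.* The function $F_t(y,v)+\|y\|^2/(2v)$ is a log-Laplace transform in $y$, hence convex. This is (14). Taking $u=vg_t$ and using $F_t\le0$ gives $\|g_t\|^2\le2|F_t|/v$.

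Put $\psi(p)=p\sqrt{2\log(1/p)}$. The last bound at $v=1$, together with (A), shows that $h_{t-1}$ is Lipschitz and that $\|\nabla h_{t-1}\|\le\ell\,\psi(h_{t-1})$ almost everywhere. The function $\psi$ is concave on $(0,1]$, since $\psi'=q-1/q$ with $q=\sqrt{2\log(1/p)}$ decreasing. Jensen's inequality in (3) gives $\|\nabla_ye^{F_t}\|\le\ell\,\psi(e^{F_t})$, which is (15). □

This lemma also settles integrability. For $t\ge2$, $F_t$ extends continuously to $v=0$ by $\log h_{t-1}$, and $\sqrt{|F_t|}$ is Lipschitz in $y$ uniformly in $v$. Thus $F_t$ grows at most quadratically, and $g_t$ and $\hat g_t$ grow at most linearly. Each kick multiplies $1+\|Y\|$ by a bounded factor, and the number of kicks has all exponential moments. Hence $\sup_s\|Y_s\|$ has all moments, and the local martingales below are martingales.

**Lemma B.2 (The pilot).** *Let $0\le c<1-\delta$, and let $\beta_t(s)\ge0$ be deterministic with $\sum_{t>n_0}\int_0^1\beta_t\le\delta$. Suppose that for all $t>n_0$ and all $y$, at $v=1-s$,*
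$$\frac{F_t(y+\kappa\hat g_t)-F_t(y)}{\kappa}\ge\langle g_t,\hat g_t\rangle-\frac c2\|\hat g_t\|^2-\beta_t|F_t(y)|\qquad(s\in I_t), \tag{16}$$
*and $\frac12\|g_t\|^2\le\beta_t|F_t(y)|$ for $s\in[0,1)\setminus I_t$. Then*
$$\frac{1-\delta-c}{2}\,\mathcal E+\mathcal D\le e^\delta(1+\delta/2)\,D .$$

*Proof.* The heat equation for $e^{F_t}$ gives $-\partial_vF_t+\frac12\Delta_yF_t=-\frac12\|g_t\|^2$. Let $p(s)=-\mathbb EF_t(Y_s,1-s)\ge0$. By Itô's formula with jumps, for almost every $s$,
$$p'(s)=\mathbb E\Big[\tfrac12\|g_t\|^2-\mathbf 1_{I_t}(s)\,\frac{F_t(Y_s+\kappa\hat g_t)-F_t(Y_s)}{\kappa}\Big].$$
By (4),
$$\langle g_t,\hat g_t\rangle-\tfrac12\|g_t\|^2=\tfrac12\|\hat g_t\|^2-\tfrac12\|\hat g_t-g_t\|^2\ge\frac{1-\delta}2\|\hat g_t\|^2-\frac{\delta D}{2T}.$$
Therefore
$$p'(s)+\frac{1-\delta-c}2\,\mathbf 1_{I_t}(s)\,\mathbb E\|\hat g_t\|^2\le\beta_t(s)\,p(s)+\frac{\delta D}{2T}.$$
The function $p$ is continuous from one step to the next, because $F_t(z,0)=F_{t-1}(m_{t-1}(z),1)$. It starts at $D$ and equals $\mathcal D$ after step $n_0+1$. Concatenate the steps and apply Grönwall's inequality to $p$ plus the integral of the second term on the left. □

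**Lemma B.3 (Following the pilot).** *Put $\zeta_t=\tilde z_t-z_t$ and*
$$\chi=\frac{\ell^{-2}-(1+\delta\omega)(1-\omega)}{\omega}.$$
*Then*
$$\chi\,\mathbb EC+\frac\omega2\,\mathbb E\|\zeta_0\|^2\le\frac{(1+\delta)^2}2\,\mathcal E+\frac{10T}\delta .$$
*The last term is absent for the mean-shift version.*

*Proof.* Fix a step, and let $\mathcal E_t$ be its contribution to $\mathcal E$. Put $e_t=m_t(\tilde z_t)-m_t(z_t)$, $X_s=(1-\omega)e_t+J_s$ and $a=1/\omega-1$. Both parameter choices satisfy $\kappa(s)\le\delta(a+s)$.

Consider $W_s=\|X_s\|^2/(a+s)$. We have $W_0=\omega(1-\omega)\|e_t\|^2$ and $W_1=\omega\|X_1\|^2$. When $\omega=1$, $X_s$ vanishes for $s<\eta$, and we set $W_0=0$. Outside $I_t$, $W$ does not increase. On $I_t$, its drift is
$$\frac{2\langle X_s,\hat g_t\rangle+\kappa\|\hat g_t\|^2}{a+s}-\frac{\|X_s\|^2}{(a+s)^2}\le\Big(1+\frac{\kappa}{a+s}\Big)\|\hat g_t\|^2\le(1+\delta)\|\hat g_t\|^2 .$$
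Consequently,
$$\omega\,\mathbb E\|X_1\|^2\le\omega(1-\omega)\,\mathbb E\|e_t\|^2+(1+\delta)\mathcal E_t .$$

Lines 4 and 7 of the algorithm give $\zeta_{t-1}=X_1+R_t$, and
$$\|X_1+R_t\|^2\le(1+\delta\omega)\|X_1\|^2+\Big(1+\frac1{\delta\omega}\Big)\|R_t\|^2 .$$
Since $18(\omega+1/\delta)\le20/\delta$, Proposition 4.2 yields
$$\omega\,\mathbb E\|\zeta_{t-1}\|^2\le(1+\delta\omega)\,\omega(1-\omega)\,\mathbb E\|e_t\|^2+(1+\delta)^2\mathcal E_t+20/\delta .$$
We have $e_T=0$, and $\|e_t\|\le\ell\|\zeta_t\|$ for $t<T$. In particular all these moments are finite, by induction. Sum over $t$, use $2C=\omega^2\sum_t\|e_t\|^2$, and divide by two. □

**Lemma B.4 (The final steps).** *Put $L_0^2=\sum_{j=0}^{n_0-1}\ell^{2j}$. If $\lambda^2\ge\sigma_1^2(L_0^2+1/\omega)$, then*
$$\mathbb E\,\Psi_\lambda(x_0)\le\mathcal D+\frac\omega2\,\mathbb E\|\zeta_0\|^2 .$$

*Proof.* By the triangle inequality and Cauchy–Schwarz in (5),
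$$\Psi_\lambda(x_0)\le\Psi_{\sigma_1L_0}(\sigma_1\tilde z_0)+\frac\omega2\|\zeta_0\|^2 .$$
Condition on $\tilde z_{n_0}$. No kicks remain, so $\tilde z_0=\Theta(G)$, where $G=(G_{n_0},\dots,G_1)$ is standard Gaussian and $\Theta$ is $L_0$-Lipschitz. Let $\nu$ have density $h_0(\Theta)/h_{n_0}(\tilde z_{n_0})$ relative to the Gaussian. Couple $X\sim\nu$ with $G$ as in (13), and take $y=\sigma_1\Theta(X)$ in (5). This gives
$$\mathbb E\,\Psi_{\sigma_1L_0}(\sigma_1\Theta(G))\le-\mathbb E\log h_0(\Theta(X))+\mathrm{KL}(\nu\|\mathcal N(0,I))=-\log h_{n_0}(\tilde z_{n_0}).$$
Now average over $\tilde z_{n_0}$. □

#### B.1.3 COMBINING THE BOUNDS

Under their hypotheses, Lemmas B.2–B.4 give
$$\chi\,\mathbb EC+\mathbb E\,\Psi_\lambda(x_0)\le\frac{(1+\delta)^2(1+\delta/2)\,e^\delta}{1-\delta-c}\,D+\frac{10T}\delta , \tag{17}$$
without the last term for mean shift.

*Proof of Theorem 4.1.* With the parameters (11), we have $n_0=1$, $L_0=1$ and $\chi=\ell^{-2}$. Lemma B.4 therefore allows $\lambda=\sqrt2\sigma_1$.

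On $I_t$ we have $\kappa/(1-s)\le\delta$, so (14) gives (16) with $c=\delta$ and $\beta_t=0$. Outside $I_t$, (15) allows $\beta_t=\ell^2$. The total integral of $\beta$ is at most $2\eta T\ell^2=\delta$. Thus (17) holds. Its coefficient of $D$ is convex in $\delta$, equals $1$ at $0$, and is below $1.8$ at $1/10$. Hence it is at most $1+8\delta$, which proves (6).

The expected number of oracle calls is
$$(T-1)\int_\eta^{1-\eta}\frac{ds}{\delta s(1-s)}\le\frac{2T}\delta\log\frac1\eta .\qquad\square$$

### B.2 PROOF OF THEOREM 4.3

#### B.2.1 Setting

Take $n$ and $k$ from (12). Each $m_t-\mathrm{id}$ with $t<T$ is $(1/n)$-Lipschitz, so (A) holds with $\ell=1+1/n$. The assumptions on $S$ and $T$ give
$$\frac T{2S}\le n\le\frac T2,\qquad \frac{\delta T}{24S^{3/2}}\le k,\qquad 1\le k\le\frac{\delta n}4. \tag{18}$$
Inequality (14) uses only the noise left in the current step. Larger kicks require the smoothing supplied by later steps.

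**Lemma B.5 (Curvature over several steps).** *For $t>2n$ and all $y,u,v$,*
$$F_t(y+u,v)\ge F_t(y,v)+\langle g_t(y,v),u\rangle-\frac{2k}n\sqrt{\frac{8|F_t(y,v)|}n}\,\|u\|-\frac2k\|u\|^2 .$$

#### B.2.2 Proof

*Proof of Lemma B.5.* Write $F=F_t(y,v)$ and $g=g_t(y,v)$.

*Step 1: spread the displacement.* In this step, let $t$ and $i$ be any integers with $1\le i\le n$ and $i<t\le T$. Run (1) from $z_{t-1}\sim\mathcal N(y,vI_d)$. Let $\mathbb E^\star$ denote expectation under this path law tilted by $h_0(z_0)e^{-F}$.

Under the tilt, the conditional mean of $\epsilon_j$ given the past is $a_j=g_j(m_j(z_j),1)$. Since $h_0\le1$, the tilt has relative entropy at most $|F|$. The chain rule and (13) give
$$\sum_{j<t}\mathbb E^\star\|a_j\|^2\le2|F|. \tag{19}$$

Translate each state $z_j$ by a deterministic vector $b_j$, where $b_{t-1-l}=(1-l/i)_+\,u$ for $l\ge0$. Then $b_{t-1}=u$ and $b_0=0$. For $t-i\le j<t$, the noise $\epsilon_j$ becomes $\epsilon_j-q_j$, where
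$$q_j=m_j(z_j+b_j)-m_j(z_j)-b_{j-1},\qquad \|q_j-u/i\|\le\frac{\|u\|}n,\qquad \|q_j\|\le\frac{2\|u\|}i .$$
The other noises are unchanged. Making this translation in the integral that defines $F_t(y+u,v)$ gives
$$e^{F_t(y+u,v)-F}=\mathbb E^\star\exp\sum_{j=t-i}^{t-1}\Big(\langle q_j,\epsilon_j\rangle-\tfrac12\|q_j\|^2\Big).$$
Put $\bar a=i^{-1}\sum_j\mathbb E^\star a_j$ and $A=\sum_j\mathbb E^\star\|a_j\|$, with $j$ in the same range. Each $q_j$ is a function of $z_j$, so Jensen's inequality yields
$$F_t(y+u,v)\ge F+\langle\bar a,u\rangle-\frac An\|u\|-\frac2i\|u\|^2 .$$
Letting $u\to0$ in every direction shows that $\|g-\bar a\|\le A/n$. Hence
$$F_t(y+u,v)\ge F+\langle g,u\rangle-\frac{2A}n\|u\|-\frac2i\|u\|^2. \tag{20}$$

*Step 2: bound the gradient.* Take $i=n$. Then $\|g\|\le2A/n$, and (19) gives $A\le\sqrt{2n|F|}$. Thus
$$\|g_t\|^2\le8|F_t|/n\qquad\text{for every }t>n. \tag{21}$$

*Step 3: bound $A$.* Now take $t>2n$ and $i=k$. Every $j$ in the sum exceeds $n$. By (21) and Jensen's inequality,
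$$\mathbb E^\star\|a_j\|^2\le\frac8n\,\mathbb E^\star\log\frac1{h_j(z_j)}\le\frac8n\log\mathbb E^\star\frac1{h_j(z_j)}=\frac{8|F|}n .$$
So $A\le k\sqrt{8|F|/n}$, and (20) proves the lemma. □

*Proof of Theorem 4.3.* Apply Lemma B.5 with $u=\kappa\hat g_t$. We have $2\kappa/k=\delta/2$ and
$$\frac{2k}n\sqrt{\frac{8|F_t|}n}\,\|\hat g_t\|\le\frac\delta2\|\hat g_t\|^2+\frac{16k^2}{\delta n^3}|F_t| .$$
Thus (16) holds with $c=2\delta$ and $\beta=16k^2/(\delta n^3)$. The definition of $k$ and (18) give $\beta T\le\frac{128}{144}\delta$, so Lemma B.2 applies with $n_0=2n$.

Next, by (18),
$$\chi\ge1-\delta-\frac{2(k+1)}n\ge1-2\delta,\qquad L_0^2+\frac1\omega\le\frac{e^4-1}2\,n+k+1\le\frac{36T}S .$$
Hence (17) holds for the stated $\lambda$. Divide it by $1-2\delta$. The resulting coefficient of $D$ is convex in $\delta$, equals $1$ at $0$, and is below $2.6$ at $1/10$. This proves (8). The expected number of oracle calls is at most $T/\kappa=4T/(\delta k)\le96S^{3/2}/\delta^2$. □

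### B.3 PROOFS OF THE LOWER BOUNDS

#### B.3.1 Proof of Proposition 4.4

Draw $\theta$ uniformly from the unit sphere. A query at a point $y$ reveals at most $\langle\theta,y\rangle$. Apply Gram–Schmidt to the successive query points and then to the output. This gives orthonormal vectors $e_1,\dots,e_M$ with $\mathbb EM\le n+1$.

The event $\{M\ge j\}$ and the vector $e_j$ are determined by the algorithm's randomness and by $\langle\theta,e_i\rangle$ for $i<j$. Given these, the remaining component of $\theta$ is uniform on a sphere of radius at most one in a space of dimension $d-j+1$. For $j\le d/2$, the conditional second moment of $\langle\theta,e_j\rangle$ is therefore at most $2/d$. Thus
$$\mathbb E\sum_{j\le M}\langle\theta,e_j\rangle^2\le\frac{2\,\mathbb EM}d+\Pr(M>d/2)\le\frac{4(n+1)}d .$$
By (13), $\mathbb E\|x_0\|^2\le(\sqrt d+\sqrt{2d})^2\le6d$. Since $x_0$ lies in the span of the $e_j$, Cauchy–Schwarz gives $\mathbb E\langle\theta,x_0\rangle\le\sqrt{24(n+1)}$. Some $\theta$ attains at most this average. □

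#### B.3.2 Proof of Proposition 4.5

*Step 1: hide a scale.* Put $\Gamma=e^{120}$, $s_*=\sigma_1^2/(\ell-1)$ and $M=\lfloor S/480\rfloor$. Since $\ell^T\ge e^{S/2}$, the total variance satisfies
$$1=s_*\,\frac{\ell^{2T}-1}{\ell+1}\ge s_*\ell^T\ge s_*\Gamma^{2M}.$$
Draw $j$ uniformly from $\{1,\dots,M\}$ and set $a^2=\Gamma^{2j-1}s_*$. The *windows* $(a^2/\Gamma,\Gamma a^2)$ for different $j$ are disjoint.

Partition $\mathbb R^d$ into cubes of side $a$, and mark each independently with probability $p=e^{-3d}$. Let $A$ be the union of the marked cubes. Set $f=1$ on $A$ and $f=e^{-12d}$ elsewhere. The oracle returns $0$ if $\|g_t\|\le1$, and returns $g_t$ otherwise.

Call a point *isolated* if its distance from $A$ is at least $a\sqrt d$. Every cube within that distance lies in a ball of radius $2a\sqrt d$, whose volume is at most $(9a)^d$. A fixed point is therefore isolated except with probability $9^dp\le2^{-d}$.

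*Step 2: queries outside the window.* Fix a query $(t,y,v)$, and let $s=v\sigma_t^2+\sum_{i<t}\sigma_i^2$ be its remaining variance. Then $\sigma_t^2/s\le\max\{4,a^2/s\}$. Put $x=\sigma_ty$ and $W=\mathbb E_G[G\,\mathbf 1_A(x+\sqrt s\,G)]$. Differentiating the Gaussian kernel gives
$$\|g_t\|^2\le\max\{4,a^2/s\}\,e^{24d}\,\|W\|^2 .$$

Suppose first that $\gamma=a^2/s\ge\Gamma$ and that $x$ is isolated. Bessel's inequality and the chi-square Chernoff bound give
$$\|W\|^2\le\Pr(\|G\|^2\ge\gamma d)\le e^{-\gamma d/8},$$
so $\|g_t\|\le1$.

Suppose next that $s\ge\Gamma a^2$. Two independent points $x+\sqrt s\,G$ and $x+\sqrt s\,G'$ share a cube with probability at most $\Gamma^{-d/2}$. Averaging over the marks,
$$\mathbb E\|W\|^2=p(1-p)\,\mathbb E\big[\langle G,G'\rangle\mathbf 1\{\text{same cube}\}\big]\le\sqrt d\,e^{-30d},$$
so $\mathbb E\|g_t\|^2\le2^{-d}$. In both cases, the reply is zero except with probability $2^{-d}$.

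In the same way, $P(A)$ has mean $p$ and variance at most $\Gamma^{-d/2}$. Hence $2d\le D\le4d$ with probability $1-o(1)$ as $d\to\infty$. On this event the oracle satisfies (4), provided $d\ge T/\delta$.

*Step 3: compare with zero replies.* Run the algorithm with every reply set to zero, stopping after $10^{-4}S$ queries. This run is independent of $j$ and of the marks. It queries the hidden window with probability at most $10^{-4}S/M\le1/10$. If it does not, then outside an event of probability $o(1)$ the true replies to its queries are all zero, and its output, if it has one, is isolated.

By Markov's inequality, on each valid instance the true run exceeds $10^{-4}S$ queries with probability at most $1/10$. So with probability at least $4/5-o(1)$, we have $2d\le D\le4d$ and the true output is isolated. Some instance therefore has $D$ in this range and an isolated output with probability at least $3/4$.

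Since $\lambda^2\le36s_*$, an isolated point has
$$\Psi_\lambda\ge\min\{12d,\ a^2d/(2\lambda^2)\}=12d .$$
Thus $\mathbb E\Psi_\lambda(x_0)\ge9d\ge2D$. □

#### B.3.3 Proof of Proposition 4.6

Let $v_t=\sum_{t<i\le T}\sigma_i^2$. By the density bound in the proof of Proposition 4.2, the law of $x_t$ has divergence at most $b$ from $\mathcal N(0,v_tI_d)$. Inequality (13) then gives
$$(\mathbb E\|x_t\|^2)^{1/2}\le\sqrt{v_t}\,(\sqrt d+\sqrt{2b}).$$
Given the past, the emitted noise has mean of norm $c_{K_t}$ and second moment at least $d-1$. Therefore
$$\mathbb E\|x_{t-1}\|^2\ge\mathbb E\|x_t\|^2+\sigma_t^2(d-1)-2\sigma_t\sqrt{v_t}\,(\sqrt d+\sqrt{2b})\,(\mathbb Ec_{K_t}^2)^{1/2}.$$
Sum over $t$ and apply Cauchy–Schwarz, using $\sum_t\mathbb Ec_{K_t}^2\le2b$ and $2\sum_t\sigma_t^2v_t=1-\sum_t\sigma_t^4$. We obtain
$$(\sqrt d-\Delta+R)^2\ge\mathbb E\|x_0\|^2\ge d-1-2(\sqrt d+\sqrt{2b})\sqrt{b\Big(1-\sum_t\sigma_t^4\Big)} .$$
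Subtract $d$, divide by $2\sqrt d$ and let $d\to\infty$. This gives the first inequality in (10). The second is immediate for $\ell=1$. For $\ell>1$ it follows from
$$\sum_{t\le T}\sigma_t^4=\frac{\ell^2-1}{\ell^2+1}\cdot\frac{\ell^{2T}+1}{\ell^{2T}-1}\ge\frac{\ell^2-1}{\ell^2+1}.\qquad\square$$
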